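\documentclass[conference,letterpaper,onecolumn]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\allowdisplaybreaks[3]
\newcommand{\e}{{\rm e}}
\newcommand{\ii}{{\rm i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\Sig}{\mathbf{\Sigma}}
\newcommand{\Th}{\mathbf{\Theta}}
\newcommand{\hTh}{\widehat{\mathbf{\Theta}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{Ergodic MIMO Mutual Information:\\An Exact Solution for Fast Rayleigh Fading\\with an Exponential Delay Profile}
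\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Telatar's integral for the ergodic mutual information of an $m\times n$ Rayleigh channel, and Wei's evaluation of it, concern a channel with one tap. We solve the channel with infinitely many Rayleigh taps of powers $1,q,q^{2},\dots$. We assume that the taps fade independently of each other and from one channel use to the next, that the receiver knows them, and that the input is white Gaussian. For all $m$ and $n$, every $0<q<1$, every SNR $1/t$, and every real $s$, the mutual information $\I_{K}$ of $K$ channel uses satisfies
\begin{equation*}
\lim_{K\to\infty}\frac{1}{K}\ln\E\!\left[\e^{s\I_{K}}\right]=-ns\ln t+\min_{r>0}\frac{1}{2\pi}\int_{0}^{2\pi}\ln\left|\det\Th\!\left(s,r\e^{\ii\theta}\right)\right|\dd\theta.
\end{equation*}
Here $\Th$ is an $n\times n$ matrix of theta series whose coefficients are limits of explicit iterated scalar integrals. The receive antennas may be correlated. The formula determines the ergodic mutual information, the limiting variance, and the outage exponent, with no large-antenna approximation. For uncorrelated square arrays we also find the high-SNR offset in closed form. It is piecewise linear in $\ln q$ with infinitely many corners.
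\end{abstract}

\section{Introduction}
The mutual information of a fading Multiple-Input-Multiple-Output (MIMO) channel is a random variable. Its mean gives the ergodic rate, and its variance and lower tail govern outage. With $n$ transmit antennas, $m$ receive antennas, a white Gaussian input, and Signal-to-Noise Ratio (SNR) $1/t$, a channel matrix $\bH$ known to the receiver carries
\begin{equation}\label{eq:I}
\I(\bH)=\ln\det\left(\Id+\frac{1}{t}\bH^{\dag}\bH\right)
\end{equation}
nats. For Rayleigh fading with a single tap, the statistics of~(\ref{eq:I}) are known exactly. Telatar~\cite{Telatar} expressed the mean through Laguerre polynomials, and the moment generating function is a finite determinant~\cite{CWZ,WG,SMM}. Wei~\cite{Wei} reduced Telatar's integral to two polynomials in $t$ and the single function $\e^{t}\,\mathrm{Ei}(-t)$. He proposed higher moments and other channel models as the next targets.

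We pursue both targets for a channel with memory. Let $0<q<1$ and
\begin{equation}\label{eq:model}
\mathbf{y}_{k}=\sum_{j=0}^{k}q^{(k-j)/2}\,\bH_{k,j}\mathbf{x}_{j}+\mathbf{w}_{k},\qquad k=0,\dots,K-1,
\end{equation}
with independent inputs $\mathbf{x}_{j}\sim\mathcal{CN}(\mathbf{0},\Id_{n})$ and noises $\mathbf{w}_{k}\sim\mathcal{CN}(\mathbf{0},t\Id_{m})$. The $m\times n$ matrices $\bH_{k,j}$ are independent and known to the receiver. Their columns are independent $\mathcal{CN}(\mathbf{0},\Sig)$ vectors, where $\Sig$ is positive definite with eigenvalues $\sigma_{1},\dots,\sigma_{m}$. This is the fast Rayleigh fading channel with an exponential power delay profile. Telatar's channel is the case $q=0$, $\Sig=\Id_{m}$. The mutual information of $K$ channel uses is
\begin{equation}\label{eq:IK}
\I_{K}=\I(\bH_{K}),\qquad
\bH_{K}=\begin{pmatrix}
\bH_{0,0}&&&\\
q^{1/2}\bH_{1,0}&\bH_{1,1}&&\\
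q\,\bH_{2,0}&q^{1/2}\bH_{2,1}&\bH_{2,2}&\\
\vdots&\ddots&\ddots&\ddots
\end{pmatrix}\in\mathbb{C}^{mK\times nK}.
\end{equation}

For fixed $m$, $n$, and $q$, each row of $\bH_{K}$ has only a few significant entries, so the usual large-matrix formulas do not give the limit $K\to\infty$. For finitely many taps, the rate can be written through Lyapunov exponents~\cite{LZS} or through a stationary matrix recursion~\cite{HHS}, and limit theorems for the fluctuations were studied in~\cite{LZS2}. These descriptions involve quantities that are in general estimated by simulation, as is done for a truncated exponential profile in~\cite{HHS}. The classical exact result is Narula's mean rate for one antenna and two taps of equal power~\cite{Narula}, a model equivalent to a case of Dyson's disordered chain~\cite{Dyson}. It rests on an explicit stationary density, and the obstacles to extending it are discussed in~\cite[Sec.~III]{LSSZ}.

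In this paper we compute the whole limiting cumulant generating function
\begin{equation}\label{eq:Lambda}
\Lambda(s)=\lim_{K\to\infty}\frac{1}{K}\ln\E\!\left[\e^{s\I_{K}}\right]
\end{equation}
of the channel~(\ref{eq:model}). No stationary density is needed. The exponential profile factors as $q^{k}q^{-j}$, so that after a rescaling every received symbol adds an isotropic rank-one term to a Hermitian matrix. This leads to a determinant, which the scale invariance of the profile turns into a block Toeplitz determinant.

Three ingredients are borrowed. The first is the eigenvalue law of a rank-one update~\cite{FR}, which has been applied to triangular and staircase Gaussian matrices in~\cite{AvMW,Cheliotis}. The second is the Hadamard--Fischer inequality for totally positive matrices~\cite{Pinkus}. The third is the factorization approach to block Toeplitz determinants~\cite{Widom}. In a related spirit, multichannel random Schr\"odinger operators in the continuum have recently been solved in~\cite{FLD,Grabsch}.

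Section~\ref{sec:main} states the results and Section~\ref{sec:proof} proves them. Section~\ref{sec:con} lists what remains open.

\section{Main Result}\label{sec:main}
We first define the special function that takes the place of the exponential integral. Let $\xi$ be the squared norm of a $\mathcal{CN}(\mathbf{0},\Sig)$ vector. For $\Sig=\Id_{m}$ its density is $x^{m-1}\e^{-x}/(m-1)!$. For $\operatorname{Re}x>qt$ and $\nu\in\mathbb{C}$, put
\begin{equation}\label{eq:Frec}
F_{\nu}^{[0]}(x)=\E\!\left[(x+\xi)^{\nu}\right],\qquad
F_{\nu}^{[T+1]}(x)=q^{\nu+n}\,\E\!\left[\frac{F_{\nu+n}^{[T]}\big((x+\xi)/q\big)}{(x+\xi-qt)^{n}}\right],\qquad
F_{\nu}=\lim_{T\to\infty}F_{\nu}^{[T]}.
\end{equation}
Each step is a one-dimensional integral. For $\Sig=\Id_{m}$, the limit satisfies the linear equation
\begin{equation*}
(x-qt)^{n}(1-\partial_{x})^{m}F_{\nu}(x)=q^{\nu+n}F_{\nu+n}(x/q).
\end{equation*}
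Write $F_{\nu}^{(a)}$ for the $a$-th derivative in $x$, and let $\Th(s,z)$ be the $n\times n$ matrix with entries
\begin{equation}\label{eq:Theta}
\Theta_{ab}(s,z)=\frac{1}{a!}\sum_{d=-\infty}^{\infty}q^{d(nd+2b-n+1)/2}\,F_{s+b+nd}^{(a)}(t)\,z^{d},\qquad a,b=0,\dots,n-1.
\end{equation}
By Lemma~\ref{l:F} below, the limit in~(\ref{eq:Frec}) exists and the series~(\ref{eq:Theta}) converges for all $s$ and all $z\neq0$. Finally, set
\begin{equation}\label{eq:mu}
\mu(s,r)=\frac{1}{2\pi}\int_{0}^{2\pi}\ln\left|\det\Th\!\left(s,r\e^{\ii\theta}\right)\right|\dd\theta.
\end{equation}

\begin{proposition}\label{p:1}
For the channel~(\ref{eq:model}) with any $m,n\geq1$, $0<q<1$, $t>0$, and positive definite $\Sig$, the limit~(\ref{eq:Lambda}) exists for every real $s$ and equals
\begin{equation}\label{eq:main}
\Lambda(s)=-ns\ln t+\min_{r>0}\mu(s,r).
\end{equation}
The minimizing radii form an interval with nonempty interior, and $\det\Th(s,\cdot)$ has no zero on a circle whose radius lies in that interior. The function $\Lambda$ is real analytic and satisfies
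\begin{equation}\label{eq:gap}
\Lambda(s+1)-2\Lambda(s)+\Lambda(s-1)<\ln\frac{1}{q}.
\end{equation}
\end{proposition}

The quantities of operational interest follow from~(\ref{eq:main}). A dot denotes differentiation in $s$.

\begin{proposition}\label{p:2}
In the setting of Proposition~\ref{p:1}, let $r$ be an interior minimizer of $\mu(0,\cdot)$. With all matrices evaluated at $s=0$ and $z=r\e^{\ii\theta}$, define
\begin{align}
\mathcal{C}&=-n\ln t+\frac{1}{2\pi}\int_{0}^{2\pi}\tr\left(\Th^{-1}\dot{\Th}\right)\dd\theta,\label{eq:C}\\
\mathcal{V}&=\frac{1}{2\pi}\int_{0}^{2\pi}\tr\left(\Th^{-1}\ddot{\Th}-\big(\Th^{-1}\dot{\Th}\big)^{2}\right)\dd\theta.\label{eq:V}
\end{align}
Then, as $K\to\infty$, we have $\E[\I_{K}]=K\mathcal{C}+O(1)$ and $\operatorname{Var}(\I_{K})/K\to\mathcal{V}>0$, and $(\I_{K}-K\mathcal{C})/\sqrt{K\mathcal{V}}$ converges in distribution to a standard Gaussian variable. For every rate $0<R<\mathcal{C}$, the outage probability satisfies
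\begin{equation}\label{eq:out}
\lim_{K\to\infty}-\frac{1}{K}\ln\mathbb{P}\left(\I_{K}\leq KR\right)=\sup_{s\leq0}\big(sR-\Lambda(s)\big).
\end{equation}
\end{proposition}

Although the channel has infinite memory, the determinant in~(\ref{eq:main}) has size $n$. The receiver enters only through the law of the scalar $\xi$. Transposing $\bH_{K}$ and reversing time interchanges the two ends of the link. Correlation at the transmitter alone is therefore covered as well, and without correlation the size may be taken to be $\min(m,n)$. For $n=1$, formula~(\ref{eq:C}) is the average of a ratio of two theta series,
\begin{equation*}
\mathcal{C}=-\ln t+\frac{1}{2\pi\ii}\oint_{|z|=r}\frac{\sum_{d}q^{d^{2}/2}\,\partial_{\nu}F_{\nu}(t)\big|_{\nu=d}\,z^{d}}{\sum_{d}q^{d^{2}/2}\,F_{d}(t)\,z^{d}}\,\frac{\mathrm{d}z}{z}.
\end{equation*}

Proposition~\ref{p:1} also gives the limiting Gallager function for independent Gaussian codewords, cf.~\cite{Telatar}. It is $E_{0}(\rho)=-\Lambda(-\rho)$ with $t$ replaced by $(1+\rho)t$. Furthermore,~(\ref{eq:gap}) and the convexity of $\Lambda$ imply $0\leq\Lambda(1)-\mathcal{C}<\ln(1/q)$. Thus the Jensen bound $\Lambda(1)$ is within $\ln(1/q)$ nats of the ergodic rate for all antenna numbers and all SNRs.

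The proof yields an exact formula at every block length,
\begin{equation}\label{eq:finite}
\E\!\left[\e^{s\I_{K}}\right]=t^{-nsK}\det\left[\frac{q^{d(nd+2b-n+1)/2}}{a!}\,\partial_{x}^{a}F_{s+b+nd}^{[K-1-k]}(x)\Big|_{x=t}\right]_{(k,a),(j,b)},\qquad d=k-j,
\end{equation}
where $0\leq k,j<K$ and $0\leq a,b<n$. Two special cases help to place these formulas.
\begin{itemize}
\item At $q=0$ only the term $d=0$ of~(\ref{eq:Theta}) survives, and~(\ref{eq:main}) becomes the case $K=1$ of~(\ref{eq:finite}). The matrix $\Th(0,z)$ is then unitriangular with entries polynomial in $t$. The entries of $\dot{\Th}$ involve $\E[(t+\xi)^{j}\ln(t+\xi)]$, the type of integral evaluated in~\cite[Lemma~1]{Wei}. For $\Sig=\Id_{m}$, formula~(\ref{eq:C}) is then the ergodic mutual information of Telatar and Wei.
\item If we put $n=1$ and $\xi=0$, then $F_{\nu}(t)=t^{\nu}/\prod_{j\geq1}(1-q^{j})$. Jacobi's triple product gives
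\begin{equation*}
\Theta(s,z)=t^{s}\prod_{j\geq1}\left(1+q^{j-1/2}tz\right)\left(1+q^{j-1/2}(tz)^{-1}\right),
\end{equation*}
and~(\ref{eq:main}) returns $\Lambda=0$, as it must for a channel with zero gain.
\end{itemize}

Our last result concerns square arrays at high SNR. The high-SNR theorem of~\cite{HHS} sets the square case aside as singular. For the exponential profile it has an elementary answer in terms of the digamma function $\psi_{0}$.

\begin{proposition}\label{p:3}
Let $m=n$, $\Sig=\Id_{m}$, and $0<q<1$. Then
\begin{equation}\label{eq:high}
\lim_{t\to0}\left(\mathcal{C}+m\ln t\right)=\max_{h=0,1,2,\dots}\left(h\ln q+\sum_{a=1}^{m}\psi_{0}(h+a)\right),
\end{equation}
and the right-hand side is a lower bound on $\mathcal{C}+m\ln t$ for every $t>0$.
\end{proposition}

The term $h=0$ is the offset of Telatar's channel. Hence the delayed taps contribute nothing to the offset until $\ln(1/q)$ falls below $1+1/2+\dots+1/m$. Beyond that point the offset has infinitely many corners, which accumulate at $q=1$. Table~\ref{t:eg} shows the first pieces, with $\gamma$ denoting Euler's constant. For $m=1$, the first corner $q=1/\e$ matches the growth rate $\sqrt{\e}$ of the condition numbers of complex Gaussian triangular matrices~\cite{VT}.

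\begin{table}[!t]
\caption{High-SNR Offset~(\ref{eq:high}): The First Three Pieces}\label{t:eg}
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{ccc}
\toprule
$m=1$ & $0<q\leq\e^{-1}$ & $-\gamma$\\
      & $\e^{-1}\leq q\leq\e^{-1/2}$ & $1-\gamma+\ln q$\\
      & $\e^{-1/2}\leq q\leq\e^{-1/3}$ & $3/2-\gamma+2\ln q$\\
\midrule
$m=2$ & $0<q\leq\e^{-3/2}$ & $1-2\gamma$\\
      & $\e^{-3/2}\leq q\leq\e^{-5/6}$ & $5/2-2\gamma+\ln q$\\
      & $\e^{-5/6}\leq q\leq\e^{-7/12}$ & $10/3-2\gamma+2\ln q$\\
\bottomrule
\end{tabular}
\end{table}

\section{Proof of the Main Result}\label{sec:proof}
After some preliminary estimates, we prove Proposition~\ref{p:1} in three steps. The first expresses determinants of the functions $F_{\nu}$ as averages over the channel. The second compares $\E[\e^{s\I_{K}}]$ with a block Toeplitz determinant and proves~(\ref{eq:gap}). The third uses~(\ref{eq:gap}) to factor the symbol of that determinant. Propositions~\ref{p:2} and~\ref{p:3} are proved afterwards.

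The positive constants $c$ and $c'$ may change from line to line. They may depend on the channel parameters and, unless stated otherwise, on $s$. They never depend on the lengths $K$, $M$, $T$ or on a time index.

\subsection{Preliminary Estimates}
\begin{lemma}\label{l:F}
The functions $F_{\nu}^{[T]}(x)$ are analytic on $\{\nu\in\mathbb{C},\ \operatorname{Re}x>qt\}$ and converge there locally uniformly. Uniformly for $x$ in compact sets,
\begin{equation}\label{eq:Fbound}
|F_{\nu}(x)|\leq\exp\big(c(1+|\nu|)\ln(2+|\nu|)\big).
\end{equation}
\end{lemma}
The proof is given in the Appendix. By Cauchy's estimate, a bound of the same form holds for $F_{\nu}^{(a)}(t)$. The factor $q^{nd^{2}/2}$ in~(\ref{eq:Theta}) then makes $\Th$ analytic in $(s,z)\in\mathbb{C}\times(\mathbb{C}\setminus\{0\})$.

By a unitary change of basis at the receiver, we may take $\Sig$ diagonal. Extend $\bH_{K}$ to the doubly infinite matrix with blocks $q^{(k-j)/2}\bH_{k,j}$ for integers $k\geq j$. Its entries are independent, and we call $k-j$ the delay of an entry in block $(k,j)$.

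Zero rows and columns do not affect~(\ref{eq:I}). The derivative of $\I$ at $\bA$ in the direction $\mathbf{B}$ is $2\operatorname{Re}\tr((t+\bA^{\dag}\bA)^{-1}\bA^{\dag}\mathbf{B})$, and $\|(t+\bA^{\dag}\bA)^{-1}\bA^{\dag}\|\leq1/(2\sqrt{t})$. Hence
\begin{equation}\label{eq:Lip}
|\I(\bA+\mathbf{B})-\I(\bA)|\leq t^{-1/2}\sum_{i,j}|B_{ij}|.
\end{equation}

Call $Z=\sum_{h}w_{h}|h|$ a \emph{boundary sum} if $h$ runs over channel entries, the weights $w_{h}\geq0$ are deterministic, and the weights at each delay $d$ add up to at most $c(1+d)^{2}$. A standard complex Gaussian variable $g$ satisfies $\ln\E[\e^{v|g|}]\leq c(v+v^{2})$ for $v\geq0$. Since $\sum_{d}(1+d)^{2}q^{d/2}<\infty$, independence gives
\begin{equation}\label{eq:Z}
\ln\E\!\left[\e^{uZ}\right]\leq c'(u+u^{2}),\qquad u\geq0.
\end{equation}
Suppose that $|\I'-\I''|\leq Z$, where the boundary sum $Z$ is independent of $\I''$. By~(\ref{eq:Z}) and $\E[\e^{-uZ}]\geq1/\E[\e^{uZ}]$,
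\begin{equation}\label{eq:compare}
\left|\ln\E\big[\e^{s\I'}\big]-\ln\E\big[\e^{s\I''}\big]\right|\leq c'(|s|+s^{2}),
\end{equation}
with $c'$ independent of $s$.

The matrix $\bH_{K+K'}$ has independent copies of $\bH_{K}$ and $\bH_{K'}$ on its diagonal. The block that couples them has at most $mnd$ entries of delay $d$. By~(\ref{eq:Lip}) and~(\ref{eq:compare}), the sequence $\ln\E[\e^{s\I_{K}}]$ is additive in $K$ up to an error $c'(|s|+s^{2})$. Fekete's lemma now shows that the limit~(\ref{eq:Lambda}) exists and that
\begin{equation}\label{eq:Fekete}
\left|\ln\E\!\left[\e^{s\I_{K}}\right]-K\Lambda(s)\right|\leq c'(|s|+s^{2}),
\end{equation}
again with $c'$ independent of $s$.

\subsection{First Step: A Determinant Identity}
Write $\Delta(\lambda)=\prod_{i<j}(\lambda_{i}-\lambda_{j})$. For a Hermitian matrix $\bJ$ with eigenvalues $\lambda_{1},\dots,\lambda_{N}$, put
\begin{equation*}
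\langle f_{1},\dots,f_{N}\rangle(\bJ)=\frac{\det[f_{j}(\lambda_{i})]}{\Delta(\lambda)}.
\end{equation*}
Our test functions $f_{j}$ are smooth on a closed half-line containing the eigenvalues, and all their derivatives have polynomial growth. The bracket is a determinant of divided differences. It is therefore continuous and of polynomial growth in $\bJ$, and the averages below converge absolutely.

The next lemma is a form of a known result~\cite{FR}. Its short proof is recalled in the Appendix.

\begin{lemma}\label{l:rank}
Let $\bJ$ have distinct eigenvalues, let $\mathbf{g}\sim\mathcal{CN}(\mathbf{0},\Id_{N})$, and let $\sigma>0$. Then
\begin{equation*}
\E\!\left[\langle f_{1},\dots,f_{N}\rangle\big(\bJ+\sigma\mathbf{gg}^{\dag}\big)\right]=\langle B_{\sigma}f_{1},\dots,B_{\sigma}f_{N}\rangle(\bJ),\qquad B_{\sigma}f(x)=\int_{0}^{\infty}f(x+\sigma u)\e^{-u}\dd u.
\end{equation*}
\end{lemma}

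Fix a final time $T\geq0$. For each $k=-1,\dots,T$, choose $p_{k}\geq0$ points
\begin{equation}\label{eq:points}
tq^{k-1}>x_{k,1}>\dots>x_{k,p_{k}}\geq tq^{k},
\end{equation}
and let $N=\sum_{k}p_{k}$. Starting from the empty matrix $\bJ_{-2}$, define
\begin{equation}\label{eq:J}
\bJ_{k}=\big(\bJ_{k-1}\oplus\diag(x_{k,1},\dots,x_{k,p_{k}})\big)+q^{k}\mathbf{G}_{k}^{\dag}\mathbf{G}_{k},
\end{equation}
where the matrices $\mathbf{G}_{k}$ are independent and have independent $\mathcal{CN}(\mathbf{0},\Sig)$ columns. The determinant of an empty matrix is $1$.

The scalar counterpart of~(\ref{eq:J}) is the walk $X_{l}=x+\sum_{i=k}^{l}q^{i}\xi_{i}$ started at time $k$, where the $\xi_{i}$ are independent copies of $\xi$. Define
\begin{equation}\label{eq:f}
f_{k,\nu}(x)=\E\!\left[X_{T}^{\nu+nT}\prod_{l=k}^{T-1}\left(X_{l}-tq^{l+1}\right)^{-n}\right]=q^{k(\nu+nk)}F_{\nu+nk}^{[T-k]}\big(q^{-k}x\big).
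\end{equation}
The second equality follows from~(\ref{eq:Frec}) by induction on $T-k$, conditioning on $\xi_{k}$.

\begin{lemma}\label{l:det}
Let $\nu_{1}>\dots>\nu_{N}$ be real, and order the points~(\ref{eq:points}) decreasingly. Then
\begin{equation}\label{eq:det}
\frac{\det\left[f_{k,\nu_{j}}(x_{k,a})\right]}{\prod_{k}\Delta(x_{k,1},\dots,x_{k,p_{k}})}=\E\!\left[\left\langle x^{\nu_{1}+nT},\dots,x^{\nu_{N}+nT}\right\rangle(\bJ_{T})\prod_{k=0}^{T}\frac{\prod_{a=1}^{p_{k}}\det(\bJ_{k-1}-x_{k,a})}{\det(\bJ_{k-1}-tq^{k})^{n}}\right].
\end{equation}
\end{lemma}

\begin{proof}
Say that measures $\omega_{1},\omega_{2},\dots$ represent a random matrix $\bJ$ with a random weight $w$ if
\begin{equation*}
\E\big[w\,\langle f_{1},f_{2},\dots\rangle(\bJ)\big]=\det\left[\int f_{j}\dd\omega_{i}\right]
\end{equation*}
for all test functions. Three operations preserve this property.
\begin{enumerate}
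\item Multiply $w$ by $\det\varphi(\bJ)$, and multiply each $\omega_{i}$ by the function $\varphi$. This amounts to replacing $f_{j}$ by $\varphi f_{j}$.
\item Multiply $w$ by $\det(\bJ-x)$, replace $\bJ$ by $\bJ\oplus x$, and append the point mass at $x$ as the last measure. To verify this, use $\Delta(\lambda,x)=\Delta(\lambda)\det(\bJ-x)$ and expand the determinant along its last row.
\item Replace $\bJ$ by $\bJ+\sigma\mathbf{gg}^{\dag}$ with an independent $\mathbf{g}$, and convolve each $\omega_{i}$ with the exponential law of mean $\sigma$. This is Lemma~\ref{l:rank}.
\end{enumerate}
Start from the empty matrix with weight $1$. At time $k$, apply the first operation with $\varphi(x)=(x-tq^{k})^{-n}$. Then apply the second with $x=x_{k,1},\dots,x_{k,p_{k}}$ in turn, and the third with $\sigma=q^{k}\sigma_{1},\dots,q^{k}\sigma_{m}$ in turn.

The eigenvalues of $\bJ_{k-1}$ are at least $tq^{k-1}$. Hence $\varphi$ has no singularity on them, the new points lie below them, and the eigenvalues stay distinct almost surely. The resulting matrix is~(\ref{eq:J}). The resulting weight is the product in~(\ref{eq:det}) multiplied by $\prod_{k}\Delta(x_{k,1},\dots,x_{k,p_{k}})$. By~(\ref{eq:f}), the measure that started at $x_{k,a}$ integrates $x^{\nu+nT}$ to $f_{k,\nu}(x_{k,a})$.
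\end{proof}

We draw two consequences. For $k\in\mathbb{Z}$, $0\leq a<n$, and $\nu\in\mathbb{R}$, define
\begin{equation}\label{eq:A}
A(k,a;\nu)=q^{(\nu+nk)^{2}/(2n)}\frac{F_{\nu+nk}^{(a)}(t)}{a!}=\lim_{T\to\infty}q^{\nu^{2}/(2n)}\,q^{ka-nk^{2}/2}\,\frac{f_{k,\nu}^{(a)}(tq^{k})}{a!}.
\end{equation}
We regard $(k,a)$ as a row index and $\nu$ as a column index. The array is invariant under the shift $(k,\nu)\to(k+1,\nu-n)$. Call a minor of $A$ \emph{admissible} if its rows at each time $k$ are $(k,p_{k}-1),\dots,(k,0)$ for some $p_{k}\geq0$, the times increase, and the column indices decrease.

The first consequence is an inequality. The generalized Vandermonde determinant $\det[\lambda_{i}^{\nu_{j}}]$ is positive when the $\lambda_{i}>0$ and the $\nu_{j}$ both decrease. Thus the right-hand side of~(\ref{eq:det}) is positive. Every square submatrix of $[f_{k,\nu_{j}}(x_{k,a})]$ is again of the form covered by Lemma~\ref{l:det}, so all its minors are positive. The Hadamard--Fischer inequality~\cite[Ch.~1]{Pinkus} states that the determinant of such a matrix is at most the product of any leading principal minor and the complementary principal minor. Divide by the Vandermonde factors, let $x_{k,a}\to tq^{k}$, and then let $T\to\infty$. Using shift invariance, we obtain the following property.
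\begin{quote}
(H) Admissible minors are nonnegative. If the rows of an admissible minor are cut between two times, and its columns are cut at the same position, then the minor is at most the product of the two diagonal minors.
\end{quote}

The second consequence is an identity. If consecutive $\nu_{j}$ differ by $1$, the bracket in~(\ref{eq:det}) is $(\det\bJ_{T})^{\nu_{N}+nT}$. Letting $x_{k,a}\to tq^{k}$ gives, with the rows in admissible order,
\begin{equation}\label{eq:conf}
\det\left[\frac{f_{k,\nu_{j}}^{(a)}(tq^{k})}{a!}\right]=\E\!\left[(\det\bJ_{T})^{\nu_{N}+nT}\prod_{k=0}^{T}\det\left(\bJ_{k-1}-tq^{k}\right)^{p_{k}-n}\right].
\end{equation}
From now on $x_{k,a}=tq^{k}$, and the matrices $\bJ_{l}$ can be built from the channel. Let $\bH'$ consist of $p_{k}$ channel columns at each time $k\leq l$, restricted to the rows at times $-1,\dots,l$. Multiplying the columns at time $k$ by $q^{k/2}$ shows that
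\begin{equation}\label{eq:JH}
\bJ_{l}=\mathbf{D}^{1/2}\big(t+\bH'^{\dag}\bH'\big)\mathbf{D}^{1/2},\qquad\det\bJ_{l}=\e^{\I(\bH')}\prod_{k\leq l}\left(tq^{k}\right)^{p_{k}},\qquad\mathbf{D}=\bigoplus_{k\leq l}q^{k}\Id_{p_{k}}.
\end{equation}

\subsection{Second Step: Growth of the Minors}
Let $\epsilon\in\{0,1\}$ and $M=nK+p$, where $K\geq1$ and $0\leq p<n$. Denote by $D_{M}^{\epsilon}(s)$ the admissible minor with
\begin{equation*}
p_{-1}=\epsilon,\qquad p_{0}=\dots=p_{K-1}=n,\qquad p_{K}=p,
\end{equation*}
no other rows, and columns $\nu=s+n-1+\epsilon,\ s+n-2+\epsilon,\ \dots,\ s+n-M$. Put $D_{0}^{0}=1$ and
\begin{equation}\label{eq:phi}
\kappa(s)=ns\ln t+\frac{\ln q}{2n}\sum_{b=0}^{n-1}(s+b)^{2},\qquad\phi(s)=\Lambda(s)+\kappa(s).
\end{equation}

\begin{lemma}\label{l:growth}
For every real $s$, we have $D_{nK+p}^{\epsilon}(s)\geq c\,\e^{K\phi(s)}$ and $D_{nK}^{0}(s)\leq c'\e^{K\phi(s)}$.
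\end{lemma}

\begin{proof}
Take $T\geq K$. Since $\nu_{N}+nT=s+(n-p)+n(T-K)$, the right-hand side of~(\ref{eq:conf}) equals $(tq^{K})^{p(n-p)}\E[(\det\bJ_{T})^{s}W]$, where
\begin{equation}\label{eq:W}
W=\left(\frac{\det\bJ_{T}}{(tq^{K})^{p}\det(\bJ_{K-1}-tq^{K})}\right)^{n-p}\prod_{k=K+1}^{T}\left(\frac{\det\bJ_{T}}{\det(\bJ_{k-1}-tq^{k})}\right)^{n}.
\end{equation}
We have $W\geq1$, because $\bJ_{T}\geq\dots\geq\bJ_{K}\geq\bJ_{K-1}\oplus tq^{K}\Id_{p}$.

Next we collect the scalar factors from~(\ref{eq:A}) and~(\ref{eq:JH}). The row $(k,a)$, the column $s+b-nk$, and one factor $(tq^{k})^{s}$ together contribute
\begin{equation*}
t^{s}\,q^{(s+b)^{2}/(2n)}\,q^{k(a-b)}.
\end{equation*}
For $0\leq k<K$, pair $a$ with $b=a$. These pairs give $\e^{K\kappa(s)}$. For $k=K$, pair $a$ with $b=a+n-p$. The resulting power $q^{-Kp(n-p)}$ cancels the dependence on $K$ of $(tq^{K})^{p(n-p)}$. The extra row and column for $\epsilon=1$ contribute a constant. Therefore
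\begin{equation}\label{eq:DE}
D_{nK+p}^{\epsilon}(s)=c_{\epsilon,p}(s)\,\e^{K\kappa(s)}\lim_{T\to\infty}\E\!\left[\e^{s\I(\bH')}W\right],
\end{equation}
where $\bH'$ is the matrix in~(\ref{eq:JH}) for $l=T$, the constant $c_{\epsilon,p}(s)$ is positive, and $c_{0,0}=1$.

The matrix $\bH'$ contains $\bH_{K}$, and at most $c(1+d)$ of its other entries have delay $d$. By~(\ref{eq:Lip}), $|\I(\bH')-\I_{K}|$ is at most a boundary sum independent of $\bH_{K}$. The lower bound now follows from $W\geq1$,~(\ref{eq:compare}), and~(\ref{eq:Fekete}).

For the upper bound, let $\epsilon=p=0$. Then
\begin{equation*}
\ln W=n\sum_{k=K}^{T}\ln\frac{\det\bJ_{k-1}}{\det(\bJ_{k-1}-tq^{k})}+n\sum_{k=K}^{T}\ln\frac{\det\bJ_{T}}{\det\bJ_{k-1}}.
\end{equation*}
Since $\bJ_{k-1}\geq t\mathbf{D}$, the first term is at most
\begin{equation*}
-n^{2}\sum_{k\geq K}\sum_{j<K}\ln\big(1-q^{k-j}\big)\leq-n^{2}\sum_{d\geq1}d\ln\big(1-q^{d}\big)<\infty.
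\end{equation*}
Apply~(\ref{eq:JH}) and~(\ref{eq:Lip}) to each summand of the second term. Only entries in blocks $(i,j)$ with $j<K\leq i$ occur, and each occurs $i-K+1\leq i-j$ times. There are at most $d$ such blocks of delay $d$. Thus the second term is at most a boundary sum independent of $\bH_{K}$. The upper bound follows from~(\ref{eq:Z}) and~(\ref{eq:Fekete}).
\end{proof}

For $\epsilon=p=0$, we may also take $T=K-1$ in~(\ref{eq:conf}). Then $\bH'=\bH_{K}$ and there is no factor $W$. The same collection of scalar factors, together with
\begin{equation}\label{eq:gauge}
\frac{(s+b+nd)^{2}}{2n}=\frac{d(nd+2b-n+1)}{2}+d\left(s+\frac{n-1}{2}\right)+\frac{(s+b)^{2}}{2n},
\end{equation}
proves~(\ref{eq:finite}). The middle term of~(\ref{eq:gauge}) acts as a diagonal similarity and does not change the determinant.

We can now prove~(\ref{eq:gap}). List the rows of $D_{M+1}^{1}(s)$ in lexicographic order, and apply the Desnanot--Jacobi identity to its first and last rows and columns. This gives
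\begin{equation}\label{eq:DJ}
D_{M+1}^{1}(s)D_{M}^{0}(s)=D_{M}^{1}(s)D_{M+1}^{0}(s)-D_{M}^{1}(s-1)D_{M+1}^{0}(s+1).
\end{equation}
Here, passing between the lexicographic and admissible orders multiplies $D_{M}^{\epsilon}$ by a sign that depends only on $M$. The three products acquire the same sign, which cancels.

By Lemma~\ref{l:growth}, all the minors in~(\ref{eq:DJ}) are positive. The positive numbers $u_{M}=D_{M}^{1}(s)/D_{M}^{0}(s)$ therefore satisfy
\begin{equation}\label{eq:u}
u_{M}-u_{M+1}=\frac{D_{M}^{1}(s-1)D_{M+1}^{0}(s+1)}{D_{M}^{0}(s)D_{M+1}^{0}(s)}>0.
\end{equation}
Hence they converge, and~(\ref{eq:u}) tends to zero. Take $M=nK$. By~(H) and shift invariance,
\begin{equation*}
D_{nK+1}^{0}(s)\leq A(0,0;s+n-1)\,D_{nK}^{0}(s).
\end{equation*}
Lemma~\ref{l:growth} then bounds~(\ref{eq:u}) from below by $c\exp\big(K(\phi(s+1)-2\phi(s)+\phi(s-1))\big)$. It follows that
\begin{equation}\label{eq:concave}
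\phi(s+1)-2\phi(s)+\phi(s-1)<0.
\end{equation}
The second difference of $\kappa$ is $\ln q$, so~(\ref{eq:concave}) is~(\ref{eq:gap}).

\subsection{Third Step: Factorization of the Symbol}
Fix a real $s$. Let $\bA_{d}$ be the $n\times n$ matrix with entries $A(d,a;s+b)$. By shift invariance, $\bA_{k-j}$ has entries $A(k,a;s+b-nj)$, and so
\begin{equation*}
D_{nK}^{0}(s)=\det\left[\bA_{k-j}\right]_{k,j=0}^{K-1}.
\end{equation*}
We call the columns $s+b-nj$, $0\leq b<n$, column block $j$. By~(\ref{eq:gauge}), the symbol of this block Toeplitz determinant is
\begin{equation}\label{eq:hat}
\hTh(z)=\sum_{d}\bA_{d}z^{d}=\Th\!\left(s,q^{s+(n-1)/2}z\right)\diag\left(q^{(s+b)^{2}/(2n)}\right)_{b=0}^{n-1}.
\end{equation}
In general, a block Toeplitz determinant need not grow like the geometric mean of its symbol. We show that this one does, on a suitable circle. Put
\begin{equation*}
\alpha=\e^{\phi(s+1)-\phi(s)},\qquad\beta=\e^{\phi(s-1)-\phi(s)}.
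\end{equation*}
By~(\ref{eq:concave}), the annulus $\beta<|z|<1/\alpha$ is nonempty.

Since $D_{nK}^{0}(s)>0$, there are unique $n\times n$ matrices $\bP_{j}^{K}$ and $\bQ_{j}^{K}$, $0\leq j\leq K$, with $\bP_{0}^{K}=\bQ_{0}^{K}=\Id_{n}$ and
\begin{equation}\label{eq:PQ}
\sum_{j=0}^{K}\bA_{k-j}\bP_{j}^{K}=\mathbf{0},\qquad\sum_{j=0}^{K}\bA_{j-k}\bQ_{j}^{K}=\mathbf{0},\qquad k=1,\dots,K.
\end{equation}
The matrix $\bS_{K}=\sum_{j}\bA_{-j}\bP_{j}^{K}$ is a Schur complement. By Lemma~\ref{l:growth},
\begin{equation}\label{eq:S}
\det\bS_{K}=\frac{D_{n(K+1)}^{0}(s)}{D_{nK}^{0}(s)}\in[c,c'].
\end{equation}
We claim that
\begin{equation}\label{eq:decay}
\big\|\bP_{j}^{K}\big\|\leq c\,\alpha^{j},\qquad\big\|\bQ_{j}^{K}\big\|\leq c\,\beta^{j}.
\end{equation}

Let $j\geq1$. By Cramer's rule, each entry of $\bP_{j}^{K}$ is, up to sign, an admissible minor divided by $D_{nK}^{0}(s)$. This minor has all the rows at times $1,\dots,K$. Its columns are those of blocks $1,\dots,K$, with one column of block $j$ removed and one column of block $0$ added. Arrange them decreasingly and split them into $K$ consecutive groups of $n$.
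\begin{itemize}
\item For $1<k<j$, group $k$ consists of the columns $(s+1)+b-nk$, $0\leq b<n$.
\item For $k>j$, group $k$ consists of the columns $s+b-nk$, $0\leq b<n$.
\item For $k=1$ and $k=j$, the diagonal $n\times n$ minor belongs to a fixed finite set, by shift invariance.
\end{itemize}
By~(H) and Lemma~\ref{l:growth}, the minor is at most
\begin{equation*}
c\,D_{n\max(j-2,0)}^{0}(s+1)\,D_{n(K-j)}^{0}(s)\leq c'\e^{j\phi(s+1)+(K-j)\phi(s)}.
\end{equation*}
Dividing by $D_{nK}^{0}(s)\geq c\,\e^{K\phi(s)}$ gives the first bound in~(\ref{eq:decay}).

For $\bQ_{j}^{K}$, the rows are those at times $-K,\dots,-1$. A column of block $-j$ is removed, and the added column of block $0$ comes last. Each group $k$ with $-j<k<-1$ now consists of the columns $(s-1)+b-nk$, and the groups $k<-j$ are unchanged. The same argument gives the second bound.

By~(\ref{eq:decay}), every sequence $K\to\infty$ has a subsequence along which $\bP_{j}^{K}\to\bP_{j}$ and $\bQ_{j}^{K}\to\bQ_{j}$ for all $j$. The series
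\begin{equation*}
\bP(z)=\sum_{j\geq0}\bP_{j}z^{j},\qquad\bQ(z)=\sum_{j\geq0}\bQ_{j}z^{-j}
\end{equation*}
converge for $|z|<1/\alpha$ and $|z|>\beta$, respectively. Since $\bA_{d}$ decays faster than any exponential, we may pass to the limit in~(\ref{eq:PQ}), and $\bS_{K}$ tends to a limit $\bS$. Thus $\hTh\bP$ contains no positive power of $z$. It extends analytically to $0<|z|\leq\infty$, with value $\bS$ at infinity. Likewise, $\hTh\bQ$ contains no negative power and extends to an entire function. On the annulus,
\begin{equation}\label{eq:Liouville}
\det\big(\hTh\bP\big)\det\bQ=\det\big(\hTh\bQ\big)\det\bP.
\end{equation}
The left-hand side is analytic for $\beta<|z|\leq\infty$, and the right-hand side is analytic for $|z|<1/\alpha$. By Liouville's theorem, both equal the constant $\det\bS$, which is positive by~(\ref{eq:S}).

Consequently $\det(\hTh\bP)$ has no zero in $\beta<|z|\leq\infty$, and $\det\bP$ has none in $|z|<1/\alpha$. The logarithms of their moduli are harmonic there. For $\beta<r<1/\alpha$, the mean value property gives
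\begin{equation}\label{eq:mean}
\frac{1}{2\pi}\int_{0}^{2\pi}\ln\left|\det\hTh\big(r\e^{\ii\theta}\big)\right|\dd\theta=\ln\det\bS-\ln\det\bP(0)=\ln\det\bS.
\end{equation}
The left-hand side does not depend on the subsequence. Hence the ratios~(\ref{eq:S}) converge, and by Lemma~\ref{l:growth} their limit is $\e^{\phi(s)}$. Combining~(\ref{eq:mean}) with~(\ref{eq:phi}) and~(\ref{eq:hat}), we find
\begin{equation*}
\mu(s,r)=\Lambda(s)+ns\ln t
\end{equation*}
for all $r$ in a nonempty open interval.

By Jensen's formula, $\mu(s,r)$ is convex and piecewise linear in $\ln r$. Its corners are at the moduli of the zeros of $\det\Th(s,\cdot)$, and its slope elsewhere is the winding number of that determinant on the circle $|z|=r$. A convex function that is constant on an open interval attains its minimum there. This proves~(\ref{eq:main}) and the assertion on zeros.

Finally, let $r$ be an interior minimizer at $s_{0}$. For $s$ near $s_{0}$, the determinant still has no zero and has winding number zero on $|z|=r$. Thus the same $r$ is a minimizer, and
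\begin{equation}\label{eq:local}
\Lambda(s)=-ns\ln t+\mu(s,r)
\end{equation}
is real analytic near $s_{0}$. Proposition~\ref{p:1} is proved.

\subsection{Proof of Proposition~\ref{p:2}}
Differentiating~(\ref{eq:local}) at $s_{0}=0$ gives $\Lambda'(0)=\mathcal{C}$ and $\Lambda''(0)=\mathcal{V}$. The integrals are real because the coefficients of $\Th$ are real for real $s$. Dividing~(\ref{eq:Fekete}) by $|s|$ and letting $s\to0$ gives $|\E[\I_{K}]-K\mathcal{C}|\leq c'$. Taking $s=u/\sqrt{K}$ in~(\ref{eq:Fekete}) gives
\begin{equation*}
\E\!\left[\e^{u(\I_{K}-K\mathcal{C})/\sqrt{K}}\right]\to\e^{\mathcal{V}u^{2}/2},\qquad u\in\mathbb{R}.
\end{equation*}
This implies the Gaussian limit and the convergence of the variance.

To see that $\mathcal{V}>0$, let $h$ be an entry of delay zero, with position $(i,j)$ in $\bH_{K}$ and variance $\sigma$. Gaussian integration by parts gives
\begin{equation*}
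\E\!\left[\left(|h|^{2}/\sigma-1\right)\I_{K}\right]=\sigma\,\E\!\left[\partial_{h}\partial_{\bar{h}}\I_{K}\right]=\sigma t\,\E\!\left[\big(t+\bH_{K}\bH_{K}^{\dag}\big)^{-1}_{ii}\big(t+\bH_{K}^{\dag}\bH_{K}\big)^{-1}_{jj}\right]\geq c.
\end{equation*}
The last step uses $(\mathbf{B}^{-1})_{ii}\geq1/B_{ii}$ for positive definite $\mathbf{B}$, Jensen's inequality, and the bounded mean squared norms of the rows and columns. The variables $|h|^{2}/\sigma-1$ are centered and orthonormal. Bessel's inequality therefore gives $\operatorname{Var}(\I_{K})\geq c^{2}mnK$.

Since $\Lambda$ is finite and differentiable on $\mathbb{R}$, the G\"artner--Ellis theorem~\cite[Thm.~2.3.6]{DZ} shows that $\I_{K}/K$ obeys a large deviation principle with rate function $\sup_{s}(sR-\Lambda(s))$. For $R\leq\mathcal{C}$ this function is nonincreasing, and the supremum may be restricted to $s\leq0$. It is finite for $0<R\leq\mathcal{C}$. Indeed, $\I_{K}\leq\tr(\bH_{K}^{\dag}\bH_{K})/t$, and each of the $K$ independent block rows has squared Frobenius norm at most $tR$ with probability bounded away from zero. Being convex, the rate function is continuous on $(0,\mathcal{C})$, and~(\ref{eq:out}) follows.

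\subsection{Proof of Proposition~\ref{p:3}}
By the Cauchy--Binet formula,
\begin{equation}\label{eq:CB}
t^{mK}\e^{\I_{K}}=\sum_{j=0}^{mK}t^{j}\sum_{\mathbf{M}}|\det\mathbf{M}|^{2},
\end{equation}
where $\mathbf{M}$ runs over the submatrices of $\bH_{K}$ with $j$ rows and $j$ columns deleted. For a given $\mathbf{M}$, let $m_{k}$ be the number of rows kept at time $k$. Let $h_{k}$ be the number of columns kept up to time $k$ minus the number of rows kept up to time $k$. If some $h_{k}$ is negative, then $\det\mathbf{M}=0$.

Otherwise, factor $q^{k/2}$ out of each row at time $k$ and $q^{-k/2}$ out of each column at time $k$. This extracts $q^{\sum_{k}h_{k}}$ from $|\det\mathbf{M}|^{2}$. Each row is now a standard Gaussian vector in a coordinate subspace that contains all earlier rows. As in Bartlett's decomposition, Gram--Schmidt orthogonalization gives the equality in distribution
\begin{equation}\label{eq:Bartlett}
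|\det\mathbf{M}|^{2}\overset{\rm d}{=}\prod_{k=0}^{K-1}\left(q^{h_{k}}\prod_{a=1}^{m_{k}}Y_{k,a}\right),
\end{equation}
where the $Y_{k,a}$ are independent Gamma variables of shape $h_{k}+a$ and unit scale.

For the lower bound, fix $h$ and keep only the term of~(\ref{eq:CB}) in which the first $h$ rows and the last $h$ columns are deleted. All $h_{k}$ lie in $[0,h]$, and $h_{k}=h$ and $m_{k}=m$ for all but a bounded number of $k$. Take expected logarithms, divide by $K$, and let $K\to\infty$. This gives
\begin{equation*}
\mathcal{C}+m\ln t\geq h\ln q+\sum_{a=1}^{m}\psi_{0}(h+a).
\end{equation*}

For the upper bound, let $0<s\leq1$ and
\begin{equation*}
g_{h}(s)=h\ln q+\frac{1}{s}\sum_{a=1}^{m}\ln\frac{\Gamma(h+a+s)}{\Gamma(h+a)},\qquad g(s)=\max_{h\geq0}g_{h}(s).
\end{equation*}
Each ratio of Gamma functions lies between $\Gamma(1+s)\geq1/2$ and $(h+a)^{s}$. In particular $g_{h}(s)\leq h\ln q+m\ln(h+m)$, so the maximum is attained in a finite set of $h$ that does not depend on $s$. Since $\sum_{k}(m-m_{k})=j$, the identity~(\ref{eq:Bartlett}) gives $\E[|\det\mathbf{M}|^{2s}]\leq2^{j}\e^{Ksg(s)}$. By~(\ref{eq:CB}) and the subadditivity of $x\mapsto x^{s}$,
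\begin{equation*}
t^{msK}\,\E\!\left[\e^{s\I_{K}}\right]\leq\e^{Ksg(s)}\sum_{j}\binom{mK}{j}^{2}(2t^{s})^{j}\leq\e^{Ksg(s)}\left(1+\sqrt{2t^{s}}\right)^{2mK}.
\end{equation*}
Since $s\mathcal{C}\leq\Lambda(s)$, we obtain
\begin{equation*}
\mathcal{C}+m\ln t\leq g(s)+\frac{2m}{s}\ln\left(1+\sqrt{2t^{s}}\right).
\end{equation*}
Let $t\to0$ and then $s\to0$. The function $g(s)$ tends to the right-hand side of~(\ref{eq:high}), which proves Proposition~\ref{p:3}.

\section{Conclusion and Future Work}\label{sec:con}
Telatar's channel is the endpoint $q=0$ of a family of exactly solvable channels with memory. For fast Rayleigh fading with an exponential delay profile, one $n\times n$ determinant of theta series gives the limiting cumulant generating function of the mutual information, for all antenna numbers and at every SNR. The mean, the variance, and the outage exponent follow from it.

Several questions remain. Our formula allows correlation at one end of the link only. With general correlation at both ends, the points inserted in~(\ref{eq:J}) may fall among the existing eigenvalues, and our proof of~(H) no longer applies.

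The function $\mathcal{C}$ determines the limiting eigenvalue distribution of $\bH_{K}^{\dag}\bH_{K}$. A continuation of~(\ref{eq:C}) to negative $t$ should yield its density. It would be interesting to see how the density near zero changes at the corners of~(\ref{eq:high}).

Finally, the argument uses both the factorization of the exponential profile and the independence of the fading over time. Other profiles, such as the two-sided ones of cellular models, and time-correlated fading are not covered.

\appendix
\section*{Proof of Lemma~\ref{l:F}}
Let $X_{l}=x+\sum_{i=0}^{l}q^{i}\xi_{i}$. Unwinding~(\ref{eq:Frec}) gives
\begin{equation}\label{eq:Fprod}
F_{\nu}^{[T]}(x)=\E\!\left[X_{T}^{\nu}\prod_{l=0}^{T-1}\left(\frac{X_{T}}{X_{l}-tq^{l+1}}\right)^{n}\right].
\end{equation}
Let $x$ range over a compact set on which $\operatorname{Re}x-qt\geq\delta>0$. Then $|X_{l}-tq^{l+1}|\geq\delta$, so
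\begin{equation*}
\left|\frac{X_{T}}{X_{l}-tq^{l+1}}-1\right|\leq\frac{1}{\delta}\left(tq^{l+1}+\sum_{i>l}q^{i}\xi_{i}\right).
\end{equation*}
The right-hand side is almost surely summable in $l$. Hence the integrand in~(\ref{eq:Fprod}) converges almost surely as $T\to\infty$. Using $1+\sum_{i}v_{i}\leq\prod_{i}(1+v_{i})$ for $v_{i}\geq0$, we bound the modulus of the product in~(\ref{eq:Fprod}) by
\begin{equation*}
U=c\prod_{i\geq1}\left(1+q^{i}\xi_{i}/\delta\right)^{ni}.
\end{equation*}
Each $\E[(1+q^{i}\xi/\delta)^{2ni}]$ is finite, and for large $i$ it is at most $\E[\exp(2niq^{i}\xi/\delta)]=1+O(iq^{i})$. Thus $\E[U^{2}]<\infty$.

Moreover, $\delta\leq|X_{T}|\leq c+\sum_{i}q^{i}\xi_{i}$, and the last sum has a finite exponential moment. Its moment of order $p\geq1$ is therefore at most $(cp)^{p}$. Also, $|X_{T}^{\nu}|\leq\e^{\pi|\operatorname{Im}\nu|/2}|X_{T}|^{\operatorname{Re}\nu}$. The Cauchy--Schwarz inequality now gives an integrable majorant and the bound~(\ref{eq:Fbound}), uniformly in $T$. Analyticity and pointwise convergence follow by dominated convergence. Local uniform convergence then follows from Montel's theorem.

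\section*{Proof of Lemma~\ref{l:rank}}
By unitary invariance, take $\bJ=\diag(x_{1},\dots,x_{N})$ with $x_{1}>\dots>x_{N}$. The weights $w_{i}=\sigma|g_{i}|^{2}$ are independent exponential variables of mean $\sigma$. The eigenvalues $y_{1}>\dots>y_{N}$ of $\bJ+\sigma\mathbf{gg}^{\dag}$ satisfy
\begin{equation*}
\prod_{i=1}^{N}\frac{z-y_{i}}{z-x_{i}}=1-\sum_{i=1}^{N}\frac{w_{i}}{z-x_{i}}.
\end{equation*}
Comparing residues, and comparing the expansions at infinity, gives
\begin{equation*}
w_{i}=-\frac{\prod_{j}(x_{i}-y_{j})}{\prod_{j\neq i}(x_{i}-x_{j})},\qquad\sum_{i}w_{i}=\sum_{i}(y_{i}-x_{i}).
\end{equation*}
This is a bijection between $w\in(0,\infty)^{N}$ and the interlacing region $y_{1}>x_{1}>y_{2}>\dots>y_{N}>x_{N}$. Since $\partial w_{i}/\partial y_{j}=w_{i}/(y_{j}-x_{i})$, Cauchy's determinant shows that the Jacobian has modulus $\Delta(y)/\Delta(x)$. For decreasing $y$, the indicator of the interlacing region equals $\det[\mathbf{1}\{y_{j}>x_{i}\}]$ almost everywhere. The density of $y$ is therefore
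\begin{equation*}
\frac{\Delta(y)}{\Delta(x)}\det\left[\sigma^{-1}\e^{-(y_{j}-x_{i})/\sigma}\,\mathbf{1}\{y_{j}>x_{i}\}\right].
\end{equation*}
Multiply by $\det[f_{j}(y_{i})]/\Delta(y)$ and integrate over decreasing $y$. By Andr\'eief's identity, the result is $\det[B_{\sigma}f_{j}(x_{i})]/\Delta(x)$, as required.

\begin{thebibliography}{99}

\bibitem{Telatar}
E.~Telatar, ``Capacity of multi-antenna Gaussian channels,'' \emph{Eur. Trans. Telecommun.}, vol.~10, no.~6, pp.~585--595, 1999.

\bibitem{CWZ}
M.~Chiani, M.~Z. Win, and A.~Zanella, ``On the capacity of spatially correlated MIMO Rayleigh-fading channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, no.~10, 2003.

\bibitem{WG}
Z.~Wang and G.~B. Giannakis, ``Outage mutual information of space-time MIMO channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, no.~4, 2004.

\bibitem{SMM}
S.~H. Simon, A.~L. Moustakas, and L.~Marinelli, ``Capacity and character expansions: Moment-generating function and other exact results for MIMO correlated channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~12, 2006.

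\bibitem{Wei}
L.~Wei, ``Ergodic MIMO mutual information: Twenty years after Emre Telatar,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2019.

\bibitem{LZS}
N.~Levy, O.~Zeitouni, and S.~Shamai (Shitz), ``On information rates of the fading Wyner cellular model via the Thouless formula for the strip,'' arXiv:0806.2991, 2008.

\bibitem{HHS}
W.~Hachem, A.~Hardy, and S.~Shamai (Shitz), ``Mutual information of wireless channels and block-Jacobi ergodic operators,'' arXiv:1811.04734, 2018.

\bibitem{LZS2}
N.~Levy, O.~Zeitouni, and S.~Shamai (Shitz), ``Central limit theorem and large deviations of the fading Wyner cellular model via product of random matrices theory,'' \emph{Probl. Inf. Transm.}, vol.~45, 2009.

\bibitem{Narula}
A.~Narula, ``Information theoretic analysis of multiple-antenna transmission diversity,'' Ph.D. dissertation, Massachusetts Institute of Technology, 1997.

\bibitem{Dyson}
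F.~J. Dyson, ``The dynamics of a disordered linear chain,'' \emph{Phys. Rev.}, vol.~92, no.~6, pp.~1331--1338, 1953.

\bibitem{LSSZ}
N.~Levy, O.~Somekh, S.~Shamai (Shitz), and O.~Zeitouni, ``On certain large random Hermitian Jacobi matrices with applications to wireless communications,'' arXiv:0806.2674, 2008.

\bibitem{FR}
P.~J. Forrester and E.~M. Rains, ``Interpretations of some parameter dependent generalizations of classical matrix ensembles,'' \emph{Probab. Theory Related Fields}, vol.~131, pp.~1--61, 2005.

\bibitem{AvMW}
M.~Adler, P.~van Moerbeke, and D.~Wang, ``Random matrix minor processes related to percolation theory,'' \emph{Random Matrices Theory Appl.}, vol.~2, no.~4, 2013.

\bibitem{Cheliotis}
D.~Cheliotis, ``Triangular random matrices and biorthogonal ensembles,'' \emph{Statist. Probab. Lett.}, vol.~134, 2018.

\bibitem{Pinkus}
A.~Pinkus, \emph{Totally Positive Matrices}. Cambridge University Press, 2010.

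\bibitem{Widom}
H.~Widom, ``Asymptotic behavior of block Toeplitz matrices and determinants. II,'' \emph{Adv. Math.}, vol.~21, pp.~1--29, 1976.

\bibitem{FLD}
Y.~V. Fyodorov and P.~Le~Doussal, ``Exact spectral integrability of a finite-channel random Schr\"odinger operator: From fermionization of the Dyson--Riccati gas to Kontsevich integral,'' arXiv:2610.27154, 2026.

\bibitem{Grabsch}
A.~Grabsch, ``Exact Lyapunov spectrum and localization length of the multichannel disordered Schr\"odinger equation,'' arXiv:2611.34455, 2026.

\bibitem{VT}
D.~Viswanath and L.~N. Trefethen, ``Condition numbers of random triangular matrices,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~19, no.~2, pp.~564--581, 1998.

\bibitem{DZ}
A.~Dembo and O.~Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd~ed. Springer, 1998.

\end{thebibliography}

\end{document}
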